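# Anomalous Learning Helps Succinctness: A Proof without Moving Markers

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain and Sharma showed that, for each total function $h$ and each $n$, there is a family of finite sets, containing a superset of every finite set, on which each of the first $n$ permitted anomalies makes the learned decision procedures $h$-more succinct. Their main theorem adds that, when $h$ is limiting recursive, a partial description of such a family can be found algorithmically. Its proof uses moving markers and injury counters. A short proof of the full theorem is given here which uses neither: the sets are obtained by appending, $n$ times over, the time at which a finite enumeration ends. One counting lemma serves for both the nonconstructive and the constructive result. It is also shown that the constructive result fails for some $h$ given by two iterated limits, as those authors suspected.

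## 1 Introduction

A learner sees the values of a function one at a time and, after each, guesses a program for it. In Gold's model [Gol67] the learner succeeds if the guesses are eventually all the same correct program. One may ask less of that final program by tolerating a few mistakes, or *anomalies*, as did Blum and Blum [BB75] and Case and Smith [CS83]. One may also ask more of it by requiring it to be small, as did Freivalds [Fre75] and Chen [Che82].

Case, Jain and Sharma [CJS96] connected the two demands. Characteristic functions of finite sets are easy to learn exactly, yet anomalies can make the learned programs far smaller. To exclude trivial examples, such as the singletons, they required their classes to be *beefy*: every finite set must be contained in a set represented in the class.

We first describe their result for one anomaly. For each total function $h$ there are a beefy class and a machine such that:

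- on the characteristic function of any finite set, the machine converges to a program $p$ with at most one error;
- if the function belongs to the class, every exact program for it exceeds $h(p)$.

In general, for any given $n$, one class exhibits this gap between $k+1$ errors and $k$ errors for all $k<n$ [CJS96, Theorem 10]. Their main theorem [CJS96, Theorem 18] makes this constructive for limiting recursive $h$. From $n$ and a program computing $h$ in the limit, one can enumerate programs that describe such a class when divergence is read as the value 1.

The only earlier proof of the main theorem that we know is the original one. It is a construction separate from the nonconstructive proof, with $n$ interacting markers and an injury counter for every program. One must show that the markers come to rest, and then account for the errors of each competing program according to how often it was injured.

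The proof below instead makes the nonconstructive argument effective. It rests on two observations.

1. A program that nearly decides a small set outputs 1 on few inputs. It is therefore enough to look at the first few 1's of each competing program. These form a finite r.e. set, and we never need to know which competitors are nearly correct.
2. If we append the time at which the enumeration of this set ends, then each new element bounds the search needed to find it and all its predecessors. This makes the complement of the resulting set uniformly r.e.

Several ingredients are borrowed. The learning machines come from [CJS96], as does the plan of appending $n$ numbers, each defeating the programs below a bound determined by its predecessors. That paper credits Angluin with suggesting counting arguments and Chen with a simple instance of one. Its injury counters limit the attention paid to each program, as our first observation does. Settling times are a classical tool [Soa87]. The property we use is the one behind the *self-moduli* of Groszek and Slaman (see [Ger10, CDHM18]), and recovering earlier elements from a later one is the *retracing* of Dekker and Myhill [DM58]. The contribution here is to combine these ideas so that the marker construction becomes unnecessary. Only the s-m-n theorem and elementary facts about r.e. sets are assumed in the proof.

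## 2 Notation

Unexplained notation follows Rogers [Rog67]. $N$ is the set of natural numbers. $D$ and $E$ range over finite subsets of $N$, which are given to algorithms by canonical indices. We put $\max(\emptyset)=0$. The characteristic function of $D$ is $\chi_D$, and $\mathrm{Fin}=\{\chi_D \mid D \text{ finite}\}$.

Fix an acceptable programming system $\varphi$, and let $W_e=\mathrm{domain}(\varphi_e)$. Two arguments are coded as one by a recursive pairing function. Convergence and divergence are written $\downarrow$ and $\uparrow$. Let $\Phi$ be a complexity measure for $\varphi$ [Blu67a]: $\Phi_e$ has domain $W_e$, and the relation $\Phi_e(u)=y$ is decidable. Fix a recursive function $\mathrm{Prog}$ with $\varphi_{\mathrm{Prog}(D)}=\chi_D$.

For total $f$, we write $\varphi_r=^k f$ if $\varphi_r$ diverges or differs from $f$ on at most $k$ inputs. A program's index serves as its size [Blu67b]. We put $\mathrm{MinProg}^k(f)=\min\{r \mid \varphi_r=^k f\}$ and $\mathrm{MinProg}=\mathrm{MinProg}^0$.

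Let $\mathrm{Ones}(r)=\{x \mid \varphi_r(x)=1\}$. Enumerate this set without repetitions, uniformly in $r$, and let $\mathrm{First}(r,m)$ consist of the first $m$ elements to appear, or of all of them if there are fewer. Then $\mathrm{First}(r,m)$ is finite, is r.e. uniformly in $r$ and $m$, and equals $\mathrm{Ones}(r)$ whenever $\mathrm{card}(\mathrm{Ones}(r))\le m$.

## 3 Preliminaries

**Definition 1** [Gol67, CS83] A *machine* $\mathbf M$ is a computable map from finite sequences of numbers to programs. If $\mathbf M(f(0),\dots,f(t))=p$ for all large $t$, we write $\mathbf M(f)=p$. If moreover $\varphi_p=^k f$, we write $f\in\mathbf{Ex}^k(\mathbf M)$.

**Definition 2** [CJS96] A class $\mathcal C\subseteq\mathrm{Fin}$ is *beefy* if for each $D$ there is an $E\supseteq D$ with $\chi_E\in\mathcal C$.

**Definition 3** [CJS96] The *1-extension* of a partial function is obtained by giving it the value 1 wherever it is undefined. For $P\subseteq N$, the class of 1-extensions of the functions $\varphi_p$ with $p\in P$ is denoted $\mathcal C^1(P)$.

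The following machines are used throughout.

**Definition 4** [CJS96] On input $\sigma$, the machine $\mathbf M_k$ outputs $\mathrm{Prog}(E)$, where $E$ is $\{x \mid \sigma(x)\ne0\}$ with its $k$ largest elements removed (all of them, if there are fewer).

On $\chi_D$, this machine converges to a decision procedure for a set that differs from $D$ in at most $k$ elements. Hence $\mathrm{Fin}\subseteq\mathbf{Ex}^k(\mathbf M_k)$. Given $h$ and $n$, what remains is to find a beefy class $\mathcal C$ such that

$$(\forall f\in\mathcal C)(\forall k<n)\,[\,\mathrm{MinProg}^k(f)>h(\mathbf M_{k+1}(f))\,]. \tag{1}$$

In the language of [CJS96], the final program of $\mathbf M_{k+1}$ on $f$ is then *$h$-more succinct* than every $k$-error program for $f$, and so than any such program that another machine might learn.

## 4 Results

The results come in three parts.

1. Section 4.1 shows that appending $n$ sufficiently large numbers to each finite set yields (1).
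2. Section 4.2 takes these numbers to be settling times and obtains the main theorem.
3. Section 4.3, which the main proof does not use, shows that one limit cannot be replaced by two.

### 4.1 Nonconstructive succinctness

Given a total $h$ and $n\in N$, define the finite set

$$V(D)=D\ \cup\bigcup_{r\le h(\mathrm{Prog}(D))}\mathrm{First}(r,\ \mathrm{card}(D)+2n).$$

**Lemma 5** *Let $a$ be any function from finite sets to $N$ with $a(D)>\max(V(D))$ for all $D$. Put*

$$D^0=D,\qquad D^{j+1}=D^j\cup\{a(D^j)\}.$$

*Then $\mathcal C=\{\chi_{D^n} \mid D\text{ finite}\}$ is beefy and satisfies (1).*

**Proof.** The class is beefy because $D\subseteq D^n$.

Let $f=\chi_{D^n}$, let $k<n$, and put $E=D^{n-k-1}$. Each step appends a new maximum, so $D^n-E$ consists of the $k+1$ largest elements of $D^n$, and these are all at least $a(E)$. In particular, $\mathbf M_{k+1}(f)=\mathrm{Prog}(E)$.

Suppose that $\varphi_r=^k f$ for some $r\le h(\mathrm{Prog}(E))$. Then

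$$\mathrm{card}(\mathrm{Ones}(r))\le\mathrm{card}(D^n)+k=\mathrm{card}(E)+2k+1\le\mathrm{card}(E)+2n.$$

Hence $\mathrm{Ones}(r)\subseteq V(E)$, and every element of $\mathrm{Ones}(r)$ is below $a(E)$. So $\varphi_r$ errs on all $k+1$ elements of $D^n-E$, a contradiction. ∎

**Theorem 6** [CJS96, Theorem 10] *For each total $h$ and each $n$, some beefy class satisfies (1).*

**Proof.** Take $a(D)=1+\max(V(D))$ in Lemma 5. ∎

### 4.2 Constructivity from settling times

Lemma 5 allows any sufficiently large $a(D)$. We now choose one that can be computed from any upper bound on itself. We state the one-anomaly case first. It is the case $n=1$ of Theorem 8.

**Corollary 7** [CJS96, Corollary 16] *From a program computing a total function $h$ in the limit, one can compute an index $j$ such that $\mathcal C^1(W_j)$ is beefy and each of its members $f$ satisfies $\mathrm{MinProg}(f)>h(\mathbf M_1(f))$.*

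**Theorem 8** [CJS96, Theorem 18] *There is a total recursive function $g$ with the following property. Whenever $n>0$ and $h=\lambda x.\lim_{s\to\infty}\varphi_i(x,s)$ is total,*

*(a) $\mathcal C^1(W_{g(i,n)})$ is beefy;*

*(b) $\mathrm{Fin}\subseteq\mathbf{Ex}^k(\mathbf M_k)$ for $1\le k\le n$;*

*(c) $\mathrm{MinProg}^k(f)>h(\mathbf M_{k+1}(f))$ for all $f\in\mathcal C^1(W_{g(i,n)})$ and all $k<n$.*

**Proof.** Part (b) was noted after Definition 4. The following definitions are effective uniformly in $i$ and $n$, whether or not the limit exists. We suppress these two parameters.

By the s-m-n theorem there is a recursive $e$ with

$$W_{e(D)}=D\ \cup\ \bigcup\{\,\mathrm{First}(r,\ \mathrm{card}(D)+2n) \mid (\exists s)[\varphi_i(\mathrm{Prog}(D),s){\downarrow}\ \ge r]\,\}.$$

Think of $u$ as entering this set at time $u+\Phi_{e(D)}(u)$, and let

$$T(D)=\{\,u+\Phi_{e(D)}(u) \mid u\in W_{e(D)}\,\}.$$

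One can decide whether $y\in T(D)$ by testing $\Phi_{e(D)}(u)=y-u$ for each $u\le y$. Thus

$$a_t(D)=1+\max\{y\in T(D) \mid y<t\}$$

is a total recursive function of $t$ and $D$. So we can compute the finite sets

$$D_t^0=D,\qquad D_t^{j+1}=D_t^j\cup\{a_t(D_t^j)\}.$$

By the s-m-n theorem again, there are total recursive $p$ and $g$ such that

$$\varphi_{p(D)}(x)=\begin{cases}1,&\text{if }x\in D;\\ 0,&\text{if }(\exists t\ge x)[x\notin D_t^n];\\ \uparrow,&\text{otherwise,}\end{cases}\qquad\quad W_{g(i,n)}=\{p(D) \mid D\text{ finite}\}.$$

The first two cases are disjoint because $D\subseteq D^n_t$.

Now suppose that $h$ is total. As $s$ varies, $\varphi_i(\mathrm{Prog}(D),s)$ takes only finitely many values, and $h(\mathrm{Prog}(D))$ is among them. Therefore $W_{e(D)}$ is finite and contains $V(D)$. It follows that the settling time

$$a(D)=1+\max(T(D))$$

exists and exceeds $\max(V(D))$. Form the sets $D^j$ from this $a$ as in Lemma 5. By that lemma, (a) and (c) follow from the next claim.

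**Claim 9** *The 1-extension of $\varphi_{p(D)}$ is $\chi_{D^n}$.*

**Proof.** By definition, $a_t(E)=a(E)$ whenever $t\ge a(E)$. Since $\max(D^{j+1})=a(D^j)>\max(D^j)$, induction on $j$ gives

$$t\ge\max(D^j)\ \Longrightarrow\ D_t^j=D^j. \tag{2}$$

There are three cases.

- If $x\in D$, then $\varphi_{p(D)}(x)=1$.
- If $x\in D^n-D$, then $x=\max(D^j)$ for some $j$ with $1\le j\le n$. By (2), $x\in D_t^j\subseteq D_t^n$ for every $t\ge x$. So $\varphi_{p(D)}(x)\uparrow$.
- If $x\notin D^n$, take $t=\max(D^n\cup\{x\})$. By (2), $x\notin D_t^n$. So $\varphi_{p(D)}(x)=0$. □

This proves Theorem 8. ∎

As in [CJS96], each of the enumerated programs diverges on exactly $n$ inputs.

### 4.3 Constructivity fails for two limits

Case, Jain and Sharma showed that Theorem 8 does not extend to arbitrary $h$ [CJS96, Theorem 17]. Their counterexample is given by three iterated limits, and they suspected that two would suffice. Counting the 1's of a program confirms this.

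Let $K$ be the halting set, and let $A'$ denote the jump of $A$. We use the limit lemma [Sho59, Soa87]: every total function recursive in $A'$ has the form $\lambda x.\lim_s F(x,s)$ for some total $F$ recursive in $A$.

**Theorem 10** *For each $n$ there is a total function $h=\lambda x.\lim_s\lim_t G(x,s,t)$, with $G$ recursive, such that every beefy class of the form $\mathcal C^1(W_j)$ contains an $f$ satisfying*

$$(\forall r)\,[\,\varphi_r=^n f\ \Longrightarrow\ \mathrm{MinProg}(f)\le h(r)\,].$$

*In particular, $\mathrm{MinProg}(f)\le h(\mathrm{MinProg}^n(f))$.*

**Proof.** The sets $Z_p=N-\{x \mid \varphi_p(x)=0\}$ are uniformly recursive in $K$. Define $\theta(j,m)$, partial recursive in $K$, as follows. Search for the first $p$ enumerated in $W_j$ with $\{0,\dots,j\}\subseteq Z_p$. Then search for the set $E$ of the $m$ least elements of $Z_p$, and output $\mathrm{Prog}(E)$.

Put $h(r)=0$ if $\mathrm{Ones}(r)$ is infinite. Otherwise put

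$$h(r)=\max\{\,\theta(j,m) \mid j,m\le\mathrm{card}(\mathrm{Ones}(r))+n\ \text{ and }\ \theta(j,m){\downarrow}\,\}.$$

With oracle $K'$ one can decide whether $\mathrm{Ones}(r)$ is finite, find its cardinality if it is, and decide whether $\theta(j,m)$ converges. So $h$ is recursive in $K'$, and two applications of the limit lemma give $G$.

Suppose that $\mathcal C^1(W_j)$ is beefy. Then it equals $\{\chi_{Z_p} \mid p\in W_j\}$, all these sets $Z_p$ are finite, and the search for $p$ succeeds. For the $p$ found, let $f=\chi_{Z_p}$ and $m=\mathrm{card}(Z_p)$. If $\varphi_r=^n f$, then $\mathrm{Ones}(r)$ is finite and $j<m\le\mathrm{card}(\mathrm{Ones}(r))+n$. Hence

$$\mathrm{MinProg}(f)\le\mathrm{Prog}(Z_p)=\theta(j,m)\le h(r).\qquad ∎$$

For the $h$ obtained with $n=1$, no index $j$ has the property in Corollary 7, even if $\mathbf M_1$ is replaced by any other machine $\mathbf M$ with $\mathrm{Fin}\subseteq\mathbf{Ex}^1(\mathbf M)$.

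Finally, [CJS96] remarks that its two existence theorems also hold for *strongly beefy* classes. These are the classes $\mathcal C\subseteq\mathrm{Fin}$ that, for all disjoint finite sets $E_1$ and $E_0$, contain a function equal to 1 on $E_1$ and to 0 on $E_0$. The classes built in Theorems 6 and 8 already have this property. Take $D=E_1\cup\{1+\max(E_0\cup E_1)\}$. Every appended number exceeds $\max(D)$, so $D^n$ contains $E_1$ and is disjoint from $E_0$.
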